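# Open-Loop Tuning Gain Based Singularity-Free MRAC: Necessary and Sufficient Conditions for Minimum-Phase Plants of Uniform Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singularity-free model reference adaptive control (MRAC) law of Zhang, Zhang and Sun handles an unknown high-frequency gain by switching a tuning gain according to the signs of two estimates. This paper asks whether the tuning can instead be scheduled in advance, and determines which schedules work. We consider square minimum-phase plants with $M$ inputs, known order, known uniform relative degree and an arbitrary unknown nonsingular high-frequency gain matrix. We keep the control law, split its regression into two, and drive the tuning gain by a bounded scalar signal $\nu(t)$ that does not oscillate arbitrarily fast. The closed loop is bounded for all plants, all bounded uniformly continuous references and all initial data, including adaptation gains, if and only if $[1,\nu,\dots,\nu^M]^T$ is persistently exciting over *some* window length. It also tracks asymptotically in all these cases if and only if this holds over *every* window length. Thus one sinusoid of arbitrarily small amplitude replaces all switching logic, while no piecewise constant schedule with a dwell time guarantees tracking. We also show that the original sign rule can let a first-order plant diverge.

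## I. Introduction

Model reference adaptive control makes an uncertain plant follow a prescribed model. Its classical form requires the sign of the high-frequency gain or, with several inputs, comparable information about a gain matrix [1]. Such information is still assumed in recent least-squares designs [2], and removing it is a long-standing concern.

Three approaches are well established.

- Nussbaum-type controllers use a gain function with unbounded swings [3]–[5].
- Logic-based controllers modify the estimates or switch between estimators [6]–[8]. With hysteresis, they handle gain matrices of unknown structure.
- Identification-based controllers impose an excitation or informativity condition on the measured data [9], [10].

Time variation has also been used. Linear periodic controllers give approximate tracking over compact uncertainty sets [11], and extremum-seeking MRAC is analyzed by averaging [12]. Closest in spirit to the present work are self-excitation [13] and cyclic switching [14], where probing acts on the plant only while regulation is unfinished. These works construct particular probing mechanisms and prove them sufficient.

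Recently, building on [15], Zhang, Zhang and Sun [16] proposed a single-input MRAC law that blends a direct and an indirect controller through a scalar tuning gain $\sigma$. A sign rule selects $\sigma$ so that two expressions in the estimates never vanish, and the aim is to adjust $\sigma$ only finitely often. This raises a question specific to that law: does the tuning gain have to react to the signs of the estimates at all? We show that it does not. The contributions are as follows.

(i) For the plants and tuning signals specified in (A1)–(A3) below, we give necessary and sufficient conditions for a preassigned tuning signal to guarantee boundedness, and to guarantee tracking. The two conditions differ by one quantifier. Both can be checked offline and concern only a signal chosen by the designer.

(ii) We obtain a smooth multivariable output feedback controller with exact asymptotic tracking. It uses two ordinary gradient or least-squares estimators and one sinusoid. It needs no Nussbaum function, switching logic, parameter bound or rich reference, and its input approaches that of the ideal control law. We know of no earlier published design with all these properties.

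(iii) We show that the sign rule of [16] can fail, so that Theorem 1 of that paper does not hold for all initial estimates.

Section II states the problem. Section III presents the design and the main theorems. Section IV gives examples, and Section V concludes.

**Notation:** $|\cdot|$ is the Euclidean or Frobenius norm. The symbol $s$ denotes differentiation or the Laplace variable, and $G(s)[u]$ is the output of the filter $G(s)$ with input $u$. The letter $c$ denotes positive constants that may change from line to line.

## II. Problem Statement

### A. System model

Consider the plant
$$P(s)[y](t)=K_pZ(s)[u](t),\qquad y(t),u(t)\in\mathbb R^M, \tag{1}$$
in an observable realization. Here $P(s)$ and $Z(s)$ are unknown $M\times M$ polynomial matrices with leading terms $s^nI$ and $s^{n-n^*}I$, where $1\le n^*\le n$. The matrix $K_p$ is unknown and nonsingular. For $M=1$ this is the plant of [16].

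The reference model is
$$y^*=H(s)[r],\qquad H(s)=1/R_m(s), \tag{2}$$
where $R_m$ is a monic scalar Hurwitz polynomial of degree $n^*$. Throughout, a *reference* is a bounded, uniformly continuous signal $r$. We write $e=y-y^*$.

### B. Control objective and design conditions

The objective is to keep all closed-loop signals bounded and to achieve $e(t)\to0$. We assume the following.

**(A1)** The polynomial $\det Z(s)$ is Hurwitz.

**(A2)** The integers $n$ and $n^*$ are known.

### C. Technical issues

**Review of the tuning gain framework.** Let $\Omega(s)$ be a monic Hurwitz polynomial of degree $n-1$, and let $b(s)=[I,sI,\dots,s^{n-2}I]^T$. Define
$$\phi_1=\frac{b(s)}{\Omega(s)}[u],\quad \phi_2=\frac{b(s)}{\Omega(s)}[y],\quad \phi=[\phi_1^T,\phi_2^T,y^T,r^T]^T,$$
$$\zeta=H(s)[\phi],\qquad u_f=H(s)[u].$$
The signals $\phi_1,\phi_2$ are absent when $n=1$. Let $X$ collect the states of the plant, the reference model and these filters. Then $\phi_1,\phi_2,y,\zeta,u_f$ and $e$ are linear functions of $X$. The next lemma is the standard matching property [1]; a short proof is in the Appendix.

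**Lemma 1.** *Under (A1), there is a constant matrix $\theta^*$ such that, with $w=K_p(u-\theta^*\phi)$,*
$$\dot X=AX+Bw+B_rr, \tag{3}$$
$$e=K_p(u_f-\theta^*\zeta)+d. \tag{4}$$
*Here $A$ is Hurwitz. The signal $d$ depends only on $X(0)$, decays exponentially, and vanishes if $X(0)=0$.*

Let $\theta,\theta_p,\rho,\lambda$ be estimates of $\theta^*,K_p\theta^*,K_p,K_p^{-1}$. For $M=1$, the law of [16] is $u=(\theta+\sigma\theta_p)\phi/(1+\sigma\rho)$. The gain $\sigma\in\{-1,0,1\}$ is selected from the signs of $\rho$ and $\lambda$ so that, at all times,
$$1+\sigma\rho\ne0,\qquad \sigma+\lambda\ne0. \tag{5}$$

**Clarification of the technical issues.** The first condition in (5) can be met by scaling $\sigma$. The second cannot be enforced by a signal that ignores $\lambda$. We must therefore estimate the parameters without dividing by $\sigma+\lambda$, find how often the second condition really has to hold, and show that nothing weaker suffices.

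## III. Output Feedback MRAC Design

### A. Construction of the MRAC law

Fix a measurable *tuning signal* $\nu:[0,\infty)\to[-1,1]$. We use the matrix form of the law of [16]:
$$u=(I+\sigma\rho)^{-1}(\theta+\sigma\theta_p)\phi,\qquad \sigma(t)=\frac{\nu(t)}{1+|\rho(t)|^2}. \tag{6}$$
The estimates enter $\sigma$ only through a positive scale factor. Since $|\sigma\rho|\le1/2$, the inverse exists and has induced norm at most $2$. Equivalently,
$$u=\theta\phi-\sigma(I+\sigma\rho)^{-1}q,\qquad q=(\rho\theta-\theta_p)\phi. \tag{7}$$
Thus the tuning gain multiplies the disagreement between the direct and indirect estimates, a quantity familiar from combined adaptive control [17].

### B. Development of the parameter update law

Equation (4) can be read as a linear regression in two ways. The estimator of [16] uses a $\sigma$-weighted combination of the two. We keep them separate:
$$\varepsilon_1=\theta\zeta+\lambda e-u_f,\qquad \varepsilon_2=\rho u_f-\theta_p\zeta-e. \tag{8}$$
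Put
$$\Theta_1=[\theta,\lambda],\quad \Phi_1=[\zeta^T,e^T]^T,\quad \Theta_2=[\theta_p,\rho],\quad \Phi_2=[-\zeta^T,u_f^T]^T,$$
and let $\tilde\Theta_i=\Theta_i-\Theta_i^*$ be the parameter errors. By (4),
$$\varepsilon_i=\tilde\Theta_i\Phi_i+d_i,\qquad d_1=K_p^{-1}d,\quad d_2=-d.$$

With $m^2=1+|\zeta|^2+|u_f|^2+|e|^2$, the update law is
$$\dot\Theta_i=-\frac{\varepsilon_i\Phi_i^T\Upsilon_i}{m^2},\qquad \dot\Upsilon_i=-\beta\,\frac{\Upsilon_i\Phi_i\Phi_i^T\Upsilon_i}{m^2},\qquad i=1,2. \tag{9}$$
The choice $\beta=0$ gives the gradient algorithm and $\beta=1$ gives least squares. All results in this section hold for both. The *initial data* are $X(0)$, $\Theta_i(0)$ and the symmetric matrices $\Upsilon_i(0)\succ0$.

**Lemma 2.** *For every tuning signal, reference and initial data, the closed-loop solution exists on $[0,\infty)$. Moreover, $\Theta_i,\Upsilon_i\in L^\infty$, $\varepsilon_i/m\in L^2$, $\dot\Theta_i\in L^2$, and*
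$$|\dot X|+|u|+m\le c(1+|X|). \tag{10}$$

*Proof:* Since $\frac{d}{dt}\Upsilon_i^{-1}=\beta\Phi_i\Phi_i^T/m^2$, we have $0\prec\Upsilon_i\preceq\Upsilon_i(0)$. The function $V_i=\operatorname{tr}(\tilde\Theta_i\Upsilon_i^{-1}\tilde\Theta_i^T)$ satisfies
$$m^2\dot V_i=-2\varepsilon_i^T(\varepsilon_i-d_i)+\beta|\varepsilon_i-d_i|^2\le|d_i|^2-|\varepsilon_i|^2.$$
Hence $\Theta_i$ is bounded and $\varepsilon_i/m$ is square integrable on the maximal interval of existence. Also $|\dot\Theta_i|\le c|\varepsilon_i|/m$. Now (3) and (6) give (10), which excludes finite escape. $\square$

### C. Design of the tuning gain

We exclude arbitrarily fast oscillation by the following assumption.

**(A3)** $\displaystyle\lim_{h\to0^+}\ \sup_{t\ge0}\int_t^{t+1}|\nu(\tau+h)-\nu(\tau)|\,d\tau=0.$

It holds for uniformly continuous signals, for periodic signals, and for piecewise constant signals with a dwell time.

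**Definition 1.** For $T>0$, the signal $\nu$ is *$T$-exciting* if every nonzero real polynomial $p$ of degree at most $M$ satisfies
$$\liminf_{t\to\infty}\int_t^{t+T}p(\nu(\tau))^2\,d\tau>0. \tag{11}$$

By compactness of the unit sphere of coefficients, this says that $[1,\nu,\dots,\nu^M]^T$ is eventually persistently exciting with window length $T$.

The next lemma replaces the second condition in (5). Its proof uses the classical method of limiting equations [18].

**Lemma 3.** *Assume (A1)–(A3). Let $t_k\to\infty$ and $\kappa_k\ge1$ satisfy $|X(t)|\le\kappa_k$ for $t\le t_k$. Along a subsequence, the signals $\kappa_k^{-1}(X,r,q)(t_k+\cdot)$ converge locally uniformly on $\mathbb R$ to a limit $(\bar X,\bar r,\bar q)$, and $\kappa_k^{-1}w(t_k+\cdot)$ converges in $L^1_{\rm loc}$ to a limit $\bar w$. Moreover, $\bar q=0$ and $\bar w=0$ in each of the following cases:*

*(a) $\nu$ is $T$-exciting for every $T>0$;*

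*(b) $\nu$ is $T$-exciting for some $T>0$, and $\bar r$ is real analytic.*

*Proof:* There are three steps.

*Step 1: Pass to the limit.* By (10), the scaled shifts of $X$ are uniformly bounded and uniformly Lipschitz on each compact interval. Those of $r$ are bounded and equicontinuous. The Arzelà–Ascoli theorem gives $\bar X$ and $\bar r$.

Since $\Theta_i$ is bounded and $\dot\Theta_i\in L^2$, the unscaled shifts of the estimates converge locally uniformly, along a subsequence, to constants $\bar\theta,\bar\lambda,\bar\theta_p,\bar\rho$. By (A3) and the Kolmogorov–Riesz theorem, we may also assume $\nu(t_k+\cdot)\to\bar\nu$ in $L^1_{\rm loc}$. Put $\bar\sigma=\bar\nu/(1+|\bar\rho|^2)$.

The scaled shifts of $\phi,\zeta,u_f,e,q$ then converge locally uniformly, and those of $u,w$ converge in $L^1_{\rm loc}$. We mark the limits by bars. They satisfy (3), (6), and (4) with $d=0$.

*Step 2: Derive two algebraic identities.* The scaled shifts of $m$ are locally uniformly bounded, and $\varepsilon_i/m\in L^2$. Hence the scaled shifts of $\varepsilon_i$ tend to zero in $L^2_{\rm loc}$, and (8) gives
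$$\bar\lambda\bar e=\bar u_f-\bar\theta\bar\zeta,\qquad \bar e=\bar\rho\bar u_f-\bar\theta_p\bar\zeta.$$
Apply $R_m(s)$ in the sense of distributions. Since $R_m(s)[\bar e]=\bar w$ by (4), we obtain
$$\bar\lambda\bar w=\bar u-\bar\theta\bar\phi,\qquad \bar w=\bar\rho\bar u-\bar\theta_p\bar\phi$$
almost everywhere. The control law (6) now reads $\bar u-\bar\theta\bar\phi=-\bar\sigma\bar w$. Substitution into these two equations yields
$$(\bar\sigma I+\bar\lambda)\bar w=0,\qquad (I+\bar\sigma\bar\rho)\bar w=\bar q. \tag{12}$$
In particular, $|\bar w|\le2|\bar q|$.

*Step 3: Show that $\bar q=0$.* The polynomial
$$p(x)=\det\Big(\frac{x}{1+|\bar\rho|^2}I+\bar\lambda\Big)$$
has degree $M$. By (12), $\bar q=0$ almost everywhere on the set where $p(\bar\nu)\ne0$. If $\nu$ is $T$-exciting, this set meets every interval of length $T$ in positive measure. In case (a), the zeros of the continuous function $\bar q$ are therefore dense, so $\bar q=0$.

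In case (b), the zeros of $\bar q$ have an accumulation point $t_0$. Write $\bar q=C_1\bar X+C_2\bar r$ with constant matrices $C_1,C_2$. By (3),
$$\bar q(t)=q_0(t)+\int_{t_0}^tC_1e^{A(t-\tau)}B\bar w(\tau)\,d\tau, \tag{13}$$
where $q_0$, the response to $\bar X(t_0)$ and $\bar r$, is real analytic.

Suppose that $q_0$ has finite order $j\ge0$ at $t_0$. Gronwall's inequality and $|\bar w|\le2|\bar q|$ give $\bar q=O(|t-t_0|^j)$. Then (13) gives $\bar q=q_0+O(|t-t_0|^{j+1})$. Thus $\bar q$ has no zero in a punctured neighborhood of $t_0$, a contradiction. Hence $q_0\equiv0$, and Gronwall's inequality in both time directions gives $\bar q\equiv0$.

In both cases, $\bar w=0$ follows. $\square$

### D. Stability analysis

**Theorem 1.** *Assume (A1)–(A3), and apply (6) and (9) to the plant (1) with arbitrary initial data.*

*(i) If $\nu$ is $T$-exciting for some $T>0$, then all closed-loop signals are bounded for every reference. If, in addition, $r$ is a finite sum of sinusoids and constants, then*
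$$\lim_{t\to\infty}e(t)=0,\qquad \lim_{t\to\infty}\big(u(t)-\theta^*\phi(t)\big)=0. \tag{14}$$

*(ii) If $\nu$ is $T$-exciting for every $T>0$, then (14) holds for every reference.*

*Proof:* There are two steps.

*Step 1: Show that $X$ is bounded.* Otherwise there are times $t_k\to\infty$ with
$$\kappa_k:=|X(t_k)|=\max_{t\le t_k}|X(t)|\to\infty.$$
In Lemma 3 we then have $\bar r=0$, $|\bar X(0)|=1$, and $|\bar X(t)|\le1$ for $t\le0$. Case (b) gives $\bar w=0$. Hence $\bar X(0)=e^{At}\bar X(-t)\to0$ as $t\to\infty$, a contradiction. The remaining signals are bounded by Lemma 2.

*Step 2: Establish (14).* Take any sequence $t_k\to\infty$, and apply Lemma 3 with $\kappa_k=1+\sup_t|X(t)|$. Case (a) applies in part (ii). Case (b) applies in part (i), because limits of shifts of a finite sum of sinusoids and constants are again such sums.

Thus every sequence has a subsequence with $\bar q=0$ and $\bar w=0$. It follows that $q(t)\to0$, and (7) gives $u-\theta\phi\to0$. The shifts of $w$ therefore converge locally uniformly along these subsequences, with limit zero. Hence $w(t)\to0$. Finally, (4) shows that $e$ is $H(s)[w]$ plus a decaying term, so $e(t)\to0$. $\square$

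**Remark 1.** The two matrices in (12) are the two expressions in (5). The first must be invertible at all times. The second need only be invertible at enough times, because the signal $\bar q$ is continuous and, in case (b), has isolated zeros unless it vanishes identically. The proof does not require the estimates to converge or to acquire the correct signs.

### E. Necessity analysis

Call $K_p$ *cyclic* if there is a vector $\xi$ such that $\xi,K_p\xi,\dots,K_p^{M-1}\xi$ are linearly independent. This holds whenever the eigenvalues of $K_p$ are distinct, and in particular when $M=1$.

**Theorem 2.** *Fix any plant satisfying (A1) and (A2) with cyclic $K_p$, and any tuning signal $\nu$.*

*(i) Suppose that $\nu$ is not $T$-exciting for any $T>0$. Then, for every sufficiently small $\Upsilon_1(0)\succ0$, there are initial estimates and a reference for which $X(0)=0$ and $e$ is unbounded.*

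*(ii) Suppose that there is a $T>0$ for which $\nu$ is not $T$-exciting. Then, for every sufficiently small $\Upsilon_1(0)\succ0$, there are initial estimates and a reference for which $X(0)=0$ and $e(t)\not\to0$.*

*Proof:* We construct a reference that creates tracking errors only when the tuning signal hides them from the estimators. There are five steps.

*Step 1: Select the time windows.* Let $\mathcal P_T$ be the set of polynomials of degree at most $M$, with unit coefficient vector, that violate (11). These sets are compact, since the integral in (11) is Lipschitz in the coefficients uniformly in $t$. They decrease as $T$ grows.

In case (i), take $p\in\bigcap_T\mathcal P_T$ and put $L_k=k$. In case (ii), take $p\in\mathcal P_T$ and put $L_k=T$. The zero set $S$ of $p$ in $[-1,1]$ is nonempty and has at most $M$ points. For each $\delta>0$ there is a constant $c_\delta$ such that $\operatorname{dist}(x,S)\le\delta+c_\delta p(x)^2$ on $[-1,1]$. Hence, for every $k$,
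$$\liminf_{t\to\infty}\int_t^{t+L_k}\operatorname{dist}(\nu,S)\,d\tau=0.$$

Fix $\mu\in(0,1]$ such that $e^{At}$ and the impulse response of $H$ are $O(e^{-5\mu t})$. Choose successive disjoint intervals $I_k=[t_k,t_k+L_k]\subset[0,\infty)$, $k\ge1$, with
$$L_k\int_{I_k}\operatorname{dist}(\nu,S)\,d\tau\le2^{-k}W_k,\qquad W_k=\exp\Big(-2k-\mu\sum_{j\le k}L_j\Big).$$
With $J=\bigcup_kI_k$, define
$$g(t)=\operatorname{dist}(t,\mathbb R\setminus J),\qquad \chi(t)=e^{-\mu\operatorname{dist}(t,J)},\qquad W(t)=e^{-\mu\int_0^t\chi},$$
$$a=(1+g)\chi,\qquad f=g\operatorname{dist}(\nu,S).$$
Thus $g$ is a train of triangular pulses, $g\le a$, and $W(t)\to0$.

Each gap between windows contributes at most $2/\mu$ to $\int\chi$, so $W\ge W_k$ on $I_k$. On $I_k$ we also have $g(t)\le t-t_k$ and $W(t)\le e^{-\mu(t-t_k)}$. Consequently,
$$\int_0^\infty\frac fW\,d\tau\le1,\qquad aW\le c,\qquad \int_t^\infty\chi W\,d\tau\le\frac{W(t)}\mu. \tag{15}$$

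For $\tau\le t$,
$$a(\tau)\le(1+t-\tau)e^{\mu(t-\tau)}a(t),\qquad W(\tau)\le e^{\mu(t-\tau)}W(t).$$
If also $\tau\in J$, then $e^{-\mu(t-\tau)}\le\chi(t)$. The operator $\mathcal G[x](t)=\int_0^te^{-4\mu(t-\tau)}x(\tau)\,d\tau$ therefore satisfies
$$\mathcal G[a]\le ca,\qquad \mathcal G[aW]\le caW,\qquad \mathcal G[f]\le\chi W. \tag{16}$$

*Step 2: Choose the limiting parameter error.* Let $\xi$ be a cyclic vector of $K_p$. For $x\in[-1,1]$, put
$$\sigma_x=\frac{x}{1+|K_p|^2},\qquad N(x)=K_p(I+\sigma_xK_p)^{-1}\xi.$$
The vectors $N(x)$, $x\in S$, are linearly independent. Indeed, clearing denominators in a relation $\sum_x\gamma_xN(x)=0$ gives a polynomial in $K_p$ of degree less than $M$ that annihilates $\xi$. That polynomial is zero, so $\sum_x\gamma_x/(1+\sigma_xz)\equiv0$. The $\sigma_x$ are distinct, so all $\gamma_x$ vanish.

Choose $\ell\in\mathbb R^M$ with $\ell^TN(x)=1$ for all $x\in S$. For a constant $\alpha\ge2$ to be fixed below, define the constant matrix $E=[E_\theta,-\xi\ell^T]$ by
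$$E_\theta\phi=\alpha r+R_m(0)\,\xi\ell^Ty.$$

*Step 3: Construct trial trajectories.* Let $\mathcal D$ be the set of $1$-Lipschitz matrix functions $D=[D_\theta,D_\lambda]$ on $[0,\infty)$ with $|D|\le W$. Since $W\to0$, this convex set is compact in the supremum norm.

Given $D\in\mathcal D$, set
$$\Theta_1=\Theta_1^*+E+D,\qquad \Theta_2=\Theta_2^*,\qquad X(0)=0.$$
Apply (6), and determine $r$ at each time from
$$(E_\theta+D_\theta)\phi=\xi g. \tag{17}$$
The coefficient of $r$ in (17) differs from $\alpha I$ by at most $1$ in norm. Hence $r$ is well defined and $|r|\le c(g+|X|)/\alpha$, with $c$ independent of $\alpha$ and $D$. Equations (6) and (17) give
$$w=N(\nu)g,\qquad |\ell^Tw-g|\le cf, \tag{18}$$
where the inequality uses the Lipschitz continuity of $N$.

For large $\alpha$, (3) and Gronwall's inequality give $|X|\le c\,\mathcal G[g]$. Fix such an $\alpha$ that also satisfies $\alpha\ge2R_m(0)|\xi||\ell|\|H\|_1$, where $\|H\|_1$ is the $L^1$ norm of the impulse response. All constants below are independent of $D$. By (16),
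$$|X|+|\dot X|+|\phi|+|\Phi_1|\le ca. \tag{19}$$

Since $X(0)=0$, we have $e=H(s)[w]$. Using (16), (18) and the fact that $g$ is $1$-Lipschitz, we get
$$\ell^Te=H(s)[g]+O(\chi W)=\frac{g}{R_m(0)}+O(1). \tag{20}$$
In particular, $1+g\le cm$. Next, (17) gives
$$\varepsilon_1=(E+D)\Phi_1=D\Phi_1+H(s)\big[\xi(g-\ell^Tw)-D_\theta\phi\big].$$
By (16), (18) and (19), $|\varepsilon_1|\le caW$. Hence there is a constant $c_0$ such that
$$|\varepsilon_1|/m\le c_0\chi W. \tag{21}$$

*Step 4: Enforce the update law.* Let $0\prec\Upsilon_1(0)\preceq(\mu/c_0)I$. Along the trial trajectory, compute $\Upsilon_1$ from (9) and define
$$\mathcal T[D](t)=\int_t^\infty\frac{\varepsilon_1\Phi_1^T\Upsilon_1}{m^2}\,d\tau.$$
By (21), the integrand has norm at most $\mu\chi W\le1$. So (15) shows that $\mathcal T$ maps $\mathcal D$ into itself. The map is continuous, because the trial trajectory depends continuously on $D$ over finite intervals and the tails of the integral are uniformly small.

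Schauder's theorem gives a fixed point $D$. For it, $\Theta_1$ satisfies (9). Since $d=0$, we have $\varepsilon_2=0$, so the constant $\Theta_2$ also satisfies (9). The trial trajectory is therefore the closed-loop solution for the resulting signal $r$.

*Step 5: Check the reference and conclude.* Rewrite (17) as
$$\alpha r=\xi\big(g-R_m(0)\ell^Te\big)-R_m(0)\xi\ell^TH(s)[r]-D_\theta\phi. \tag{22}$$
The first and third terms are bounded by (15), (19) and (20). The second is at most $\frac\alpha2\sup_{\tau\le t}|r(\tau)|$ in norm. Hence $r$ is bounded.

The signal $r$ is locally Lipschitz, so we may differentiate (22) almost everywhere. Since $sH(s)$ is proper and stable, $sH(s)[r]$ is bounded. Using also (18) and $f\in L^1$, we have
$$\ell^T\dot e=H(s)[\dot g]+sH(s)[\ell^Tw-g]=O(1+f).$$
Moreover, $|\dot D||\phi|+|D||\dot X|\le caW\le c$. The remaining term is at most $|D||\dot r|\le|\dot r|$, and is absorbed on the left because $\alpha\ge2$. Thus $|\dot r|\le c(1+f)$ with $f\in L^1$, so $r$ is uniformly continuous.

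In case (i), $g$ is unbounded, and so is $e$ by (20).

In case (ii), suppose that $e\to0$. Then $H(s)[g]\to0$ by (20). Applying $R_m(s)$ shows that $g(t_k+\cdot)\to0$ as distributions on $(0,T)$. But these functions are all the same nonzero pulse, a contradiction. $\square$

The two theorems give the announced characterization.

**Corollary 1.** *Fix $M,n,n^*$ and a tuning signal satisfying (A3). The controller (6), (9) keeps all signals bounded for all plants (1) satisfying (A1), all references and all initial data if and only if $\nu$ is $T$-exciting for some $T>0$. It also achieves $e(t)\to0$ in all these cases if and only if $\nu$ is $T$-exciting for every $T>0$.*

**Remark 2.** Theorem 2 is a worst-case statement. It uses a specially constructed reference, special initial estimates and a small adaptation gain, and it does not say that failure is typical. It does apply to every plant with cyclic $K_p$, even when $\rho$ equals the true gain at all times.

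## IV. Examples

The examples in this section are analytical.

**Tuning signals.** Corollary 1 gives the following classification. An entry "yes" means that the property holds for all plants, references and initial data.

| Tuning signal | Boundedness | Tracking |
|---|---|---|
| $\nu_0+\delta\sin\omega t$, with $\delta,\omega>0$ and $\lvert\nu_0\rvert+\delta\le1$ | yes | yes |
| Periodic staircase with more than $M$ levels | yes | no |
| Signal with at most $M$ values | no | no |
| Convergent signal | no | no |
| Slowing sweep $\sin\sqrt t$ | no | no |

In the first row, $p(\nu(t))$ is periodic and has isolated zeros for every nonzero $p$. In the second, no nonzero polynomial of degree at most $M$ vanishes at all levels, but $\nu$ is constant on short windows. In the last three, $\nu$ is arbitrarily close to a fixed set of at most $M$ points on arbitrarily long windows.

The sinusoid may have any nonzero frequency and arbitrarily small amplitude. The tuning signal need not change sign, and the same signal works for every $M$.

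**Aircraft model.** The pitch model in [16] has $n=4$, $n^*=2$, $K_p=-0.023$ and $Z(s)=s^2+0.767s+0.050$, with reference $r=\sin t-0.5\sin0.5t$. By Theorem 1(i), any two-level periodic square wave gives asymptotic tracking of this reference from all initial data, for either sign of $K_p$. By Theorem 2(ii), the same square wave fails for some other reference and initial data. A sinusoidal tuning signal works for all of them.

**The sign rule.** The rule of [16] sets $\sigma=0$ when $\rho$ and $\lambda$ have opposite signs. The stability proof there treats $1/(\sigma+\lambda)$ as bounded, which this mode does not ensure. The following result, proved in the Appendix, concerns the unmodified algorithm (8), (21), (29) of [16]. Its normalization constants are $\beta_1,\beta_2>0$, and $\theta_3$ is the entry of $\theta$ that multiplies $y$.

**Proposition 1.** *Apply that algorithm to $\dot y=a_py-u$ with $R_m(s)=s+1$, $H(s)=1/(s+1)$, $r=y^*=0$, zero filter states and $\Upsilon(0)=\gamma I$, where $\gamma>0$ is arbitrary. If*
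$$y(0)>0,\qquad \rho(0)<0<\lambda(0),\qquad \theta_3(0)\le a_p-2-3\gamma/\beta_1,$$
*then $\sigma\equiv0$ and $y(t)\ge y(0)e^t$ for all $t\ge0$.*

## V. Conclusion

For square minimum-phase plants of known order and uniform relative degree, the tuning signal of singularity-free MRAC can be fixed in advance once the two regressions are estimated separately. Among signals satisfying (A3), persistent excitation of $[1,\nu,\dots,\nu^M]^T$ over some window length characterizes guaranteed boundedness. Excitation over every window length characterizes guaranteed tracking. One small sinusoid meets both conditions for every nonsingular gain matrix, and its effect on the input vanishes asymptotically. Transient bounds and robustness to disturbances are not addressed here and remain topics for further study.

## Appendix: Two Deferred Proofs

*Proof of Lemma 1:* Polynomial division gives $\Omega R_mI=QP+L$, where $Q$ is monic of degree $n^*-1$ and $\deg L\le n-1$. By (1),
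$$\Omega R_m[y]=QK_pZ[u]+L[y].$$
The matrix $QK_pZ-K_p\Omega$ has degree at most $n-2$. Hence there are constant matrices $\theta_1^*,\theta_2^*,\theta_3^*$ such that
$$\Omega(s)\big[R_m(s)[y]-K_p(u-\theta_1^*\phi_1-\theta_2^*\phi_2-\theta_3^*y)\big]=0.$$
With $\theta^*=[\theta_1^*,\theta_2^*,\theta_3^*,K_p^{-1}]$, this reads $\Omega(s)[R_m(s)[e]-w]=0$, which gives (4). Substituting $u=\theta^*\phi+K_p^{-1}w$ in the state equations gives (3).

If $w=r=0$, then $y^*$, $e$ and $y$ decay exponentially together with their derivatives. So does $u$, by (1) and (A1). The filters are stable and the plant realization is observable, so $X\to0$. Thus $A$ is Hurwitz. $\square$

*Proof of Proposition 1:* While $\sigma=0$, only $\theta_3$ and $\lambda$ have nonzero regressors. Since $\Upsilon(0)$ is diagonal, $\rho$ stays constant. The input is $u=\theta_3y$, so $y$ stays positive. Put
$$x=\frac{H(s)[y]}{y},\quad z=\theta_3x-\frac{u_f}{y},\quad \psi=[x,1]^T,\quad \vartheta=[\theta_3,\lambda]^T.$$
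With $\Upsilon$ now denoting the corresponding $2\times2$ block, the update law of [16] becomes
$$\dot\vartheta=-\varpi\Upsilon\psi(\lambda+z),\qquad \frac{d}{dt}\Upsilon^{-1}=\varpi\psi\psi^T, \tag{23}$$
where
$$\varpi=\big(\lambda^2/y^2+\beta_1|\psi|^2+\beta_2\psi^T\Upsilon\psi\big)^{-1}.$$
Hence $|\dot\vartheta|\le\epsilon|\lambda+z|$ with $\epsilon=\gamma/\beta_1$. With $\kappa=a_p+1-\theta_3$, direct differentiation gives
$$\dot y=(\kappa-1)y,\qquad \dot x=1-\kappa x,\qquad \dot z=-\kappa z+\dot\theta_3x,$$
and $x(0)=z(0)=0$.

Let $[0,t_1)$ be the maximal interval on which $|z|<\lambda/2$ and $\theta_3<\theta_3(0)+1$. On it,
$$\sigma=0,\qquad \kappa\ge2+3\epsilon,\qquad 0\le x\le\tfrac12,\qquad |\dot\vartheta|\le\tfrac32\epsilon\lambda.$$
Suppose that $t_1<\infty$. These bounds show that the solution extends past $t_1$ with $\lambda(t_1)>0$. So one of the two defining inequalities becomes an equality at $t_1$.

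If $|z|=\lambda/2$ at $t_1$, then at that time
$$\frac{d}{dt}\Big(|z|-\frac\lambda2\Big)\le-\frac{\kappa\lambda}2+\frac32\epsilon\lambda\Big(x+\frac12\Big)<0.$$
This is impossible at a first contact.

Otherwise $\theta_3(t_1)=\theta_3(0)+1$. From (23), $\frac{d}{dt}(\Upsilon^{-1}\vartheta)=\varpi\psi u_f/y$. Integrating and taking the first component gives
$$\theta_3(t_1)-\theta_3(0)=-\gamma\int_0^{t_1}\varpi x\Big(\theta_3(t_1)x+\lambda(t_1)-\frac{u_f}y\Big)d\tau.$$
The impulse response of $H$ is positive, so $u_f=H(s)[\theta_3y]\le\theta_3(t_1)xy$ on $[0,t_1]$. The integrand is therefore nonnegative, whereas the left side equals $1$. This is again a contradiction.

Hence $t_1=\infty$, so $\sigma\equiv0$ and $\dot y\ge y$. $\square$
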